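\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm}
\usepackage[round,comma]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\x}{\bm{x}}
\newcommand{\w}{\bm{w}}
\newcommand{\vv}{\bm{v}}
\newcommand{\uu}{\bm{u}}
\newcommand{\e}{\bm{e}}
\newcommand{\RRR}{\mathbb{R}}

\begin{document}

\title{\bf Identifying Explainable Neural Networks through Separation of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The components of a regression model can be interpreted only if they are determined by the function that the model computes. An explainable neural network (xNN) is a sum of ridge functions along orthonormal directions. Yang, Zhang and Sudjianto showed that it is identifiable when no two ridge functions are linear and no two are quadratic with the same leading coefficient. Their proof rests on Yuan's theory of additive index models and on the uniqueness of an eigen-decomposition. In this paper, we give a direct proof that uses neither: we differentiate twice and separate variables. The proof treats quadratic and non-quadratic components in one step. It holds for locally integrable ridge functions on any connected open set.

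\vskip 6.5pt \noindent {\bf Keywords}: Explainable neural network, additive index model, identifiability, orthogonality, separation of variables.
\end{abstract}

\section{Introduction}

A common way to make a neural network understandable is to build it from parts that can be plotted one at a time. The additive index model (AIM), or projection pursuit regression \citep{friedman}, is suited to this purpose, since each of its parts is a function of a single linear combination of the features. \citet{vaughan} represented these ridge functions by subnetworks and called the result an explainable neural network (xNN). \citet{yang} added several constraints, including orthonormality of the projection indexes. Their main theorem gives conditions under which the parts of this model are determined by their sum.

The identifiability of sums of ridge functions has been studied in several fields. In statistics, \citet{linkula} treated single-index and additive index models. \citet{yuan} settled the case of linearly independent indexes with at most one quadratic ridge function, and showed that the non-quadratic components remain identifiable when there are several. In approximation and learning theory, the recovery of the directions was studied by \citet{buhmann}, \citet{belkin} and \citet{fornasier}. The proof of \citet{yang} invokes Yuan's results to identify everything except the individual quadratic components. It then collects those in a symmetric matrix and appeals to the uniqueness of its eigenvectors. Most of the work therefore lies in the cited theory.

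The closest short arguments that we know come from independent component analysis (ICA), where the ridge functions are logarithms of densities or characteristic functions and the quadratic ones correspond to Gaussian sources. That only quadratic components can be mixed is the core of the Darmois--Skitovich theorem; see \citet{forre} for a recent account of this theory by finite differences. \citet{lin} and \citet{theis} used instead the fact that an additive function has a diagonal Hessian. \citet[Section~3.2]{hyvarinen} give a brief version for square orthogonal mixing. They use continuity of the second derivatives to find a point where the Hessian has distinct eigenvalues, and then apply uniqueness of the eigen-decomposition.

Three things stand between this last argument and the xNN theorem. First, it requires continuous second derivatives. Second, it requires a suitable point, whereas the Hessian of a piecewise linear network is zero wherever it exists. Third, the linear component and all unused directions share the eigenvalue zero.

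In this paper, we prove the xNN theorem without choosing a point or using eigenvectors. Suppose that a term $q(\vv^T\x)$ of one representation has an index $\vv$ that is orthogonal to neither of two indexes $\w_i,\w_j$ of another, whose ridge functions are $h_i,h_j$. Differentiating twice gives
\[
h_i''(\w_i^T\x)=q''(\vv^T\x)=h_j''(\w_j^T\x).
\]
The outer expressions depend on different variables, so they equal the same constant. This is exactly what the hypotheses of the theorem forbid.

The idea of comparing second derivatives belongs to the ICA works above, and the identity just displayed comes from two entries of their Hessian equation. Differentiating a functional equation in the sense of distributions is also classical \citep{fenyo,koh}. Our contribution is to observe that, for orthonormal indexes, separating variables in this identity replaces both Yuan's theory and the spectral argument.

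Section~\ref{sec:model} sets up the model, states the theorem and shows that its conditions are necessary. Section~\ref{sec:conclusion} gives closing remarks. The complete proof is in the Appendix.

\section{Explainable Neural Networks}\label{sec:model}

Let the features range over a nonempty connected open set $D\subseteq\RRR^p$, such as $\RRR^p$ itself or the interior of a box. For a known link function $g$, write $f(\x)=g(\mathbb{E}(y|\x))$. An \emph{xNN representation} of $f$ is an identity on $D$ of the form
\begin{equation}\label{first}
f(\x)=\mu+\sum_{j=1}^k h_j(\w_j^T\x),\qquad \w_1,\ldots,\w_k\ \text{orthonormal}.
\end{equation}
Each ridge function $h_j$ is considered on the interval $\{\w_j^T\x:\x\in D\}$. There it is locally integrable and not constant, since constant terms are absorbed into $\mu$. Functions that agree almost everywhere are regarded as equal. We call $h_j$ \emph{linear} or \emph{quadratic} if it is a polynomial of degree exactly one or two, respectively.

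All continuous ridge functions, and so all the subnetworks used by \citet{yang}, are covered. Their sparsity and roughness constraints only shrink the set of representations, so we do not impose them.

\subsection{Identifiability Conditions}

Consider a second xNN representation of the same function,
\begin{equation}\label{second}
f(\x)=\nu+\sum_{l=1}^m q_l(\vv_l^T\x),\qquad \vv_1,\ldots,\vv_m\ \text{orthonormal}.
\end{equation}
One can always reorder the terms, flip the sign of an index, and move constants into the intercept. Accordingly, (\ref{first}) and (\ref{second}) are called \emph{equivalent} if $m=k$ and, after reordering,
\[
\vv_j=\pm\w_j\quad\text{and}\quad q_j(\vv_j^T\x)-h_j(\w_j^T\x)\ \text{is constant on } D,\qquad j=1,\ldots,k.
\]
The model (\ref{first}) is \emph{identifiable} if every xNN representation with $m\le k$ is equivalent to it. Another convention compares (\ref{first}) with all representations that satisfy the same conditions, whatever their length; see, e.g., \citet{ju}. The following form of Theorem~1 of \citet{yang} covers both conventions.

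\begin{theorem}\label{main}
Suppose that the representation (\ref{first}) satisfies the following two conditions:
\begin{itemize}
\item[] (B1) No two ridge functions are linear;
\item[] (B2) No two ridge functions are quadratic with the same leading coefficient.
\end{itemize}
If the representation (\ref{second}) has $m\le k$ or satisfies (B1), then it is equivalent to (\ref{first}). In particular, the model (\ref{first}) is identifiable.
\end{theorem}

Theorem~\ref{main} is proved in the Appendix. Some restriction on (\ref{second}) is unavoidable, because a linear term may be split into several. The proof shows that this is the only reason for the restriction: under (B2) alone, all xNN representations of $f$ have the same nonlinear terms, up to constants.

\citet{yang} write $h_j=\beta_j\tilde h_j$, where the subnetwork $\tilde h_j$ is continuous and has mean zero and mean square one over the sample. If the sample lies in the closure of $D$, centering forces the constant differences between matched terms to vanish. Then $\mu$ and each term $h_j(\w_j^T\x)$ are determined exactly. So is $|\beta_j|$, which is the root mean square of that term.

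Both conditions are also necessary, by the rotation argument of \citet{yang}. If either fails, we may assume that $h_j(z)=\alpha z^2+b_jz$ for $j=1,2$, after reordering and moving constants into $\mu$. Put $\bm b=b_1\w_1+b_2\w_2$. Every orthonormal basis $\vv_1,\vv_2$ of the plane spanned by $\w_1,\w_2$ satisfies
\[
h_1(\w_1^T\x)+h_2(\w_2^T\x)=\sum_{l=1}^2\Big[\alpha(\vv_l^T\x)^2+(\bm b^T\vv_l)\,\vv_l^T\x\Big].
\]
Here $\alpha\ne0$ or $\bm b\ne\bm 0$. Hence, for all but finitely many such bases, both new terms are nonconstant and $\vv_1\ne\pm\w_1,\pm\w_2$. This gives an inequivalent representation with $m=k$.

Finally, some regularity of the ridge functions must be assumed. A discontinuous solution of Cauchy's equation $A(x_1)+A(x_2)=A(x_1+x_2)$ is neither linear nor quadratic, yet the two sides of the equation would be inequivalent representations.

\subsection{Special Cases}

Three instances of Theorem~\ref{main} illustrate its scope.
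\begin{enumerate}
\item For $k=1$, both conditions are automatic. We recover the identifiability of the single-index model, which \citet{linkula} proved under continuity.
\item For $h_j(z)=\alpha_jz^2$ with distinct nonzero $\alpha_j$, we recover the uniqueness of the decomposition $\sum_j\alpha_j\w_j\w_j^T$. This fact is an input to the original proof and a consequence of ours.
\item For subnetworks with ReLU activations, the ridge functions are piecewise linear, so (B2) is automatic. Such a model is identifiable if and only if (B1) holds.
\end{enumerate}

\section{Conclusion}\label{sec:conclusion}

This paper derives the identifiability of the xNN model from one observation: an index of a second representation can mix two ridge functions only if their second derivatives are the same constant. Condition (B1) excludes the constant zero, and Condition (B2) excludes every other constant. A natural topic for further work is a quantitative version for representations that agree only approximately.

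\section*{Appendix}

\subsection*{Proof of Theorem 1}

Derivatives are taken in the sense of distributions on $D$. For twice continuously differentiable ridge functions, they are the ordinary derivatives.

Choose orthonormal coordinates in which $\w_j=\e_j$ for $j\le k$, and put $h_j=0$ for $k<j\le p$. Let $q(\vv^T\x)$ be any term of (\ref{second}), with $\vv=(c_1,\ldots,c_p)^T$. The other terms of (\ref{second}) are constant along $\vv$. Differentiating both representations along $\vv$, and then with respect to $x_j$, therefore gives
\begin{align}
q'(\vv^T\x)&=c_1h_1'(x_1)+\cdots+c_ph_p'(x_p),\label{once}\\
c_j\,q''(\vv^T\x)&=c_j\,h_j''(x_j),\qquad j=1,\ldots,p.\label{twice}
\end{align}

Suppose that $h_i''\not\equiv0$. Then $f$ depends on $x_i$, so some term $q(\vv^T\x)$ has $c_i\ne0$. If also $c_j\neq0$ for some $j\ne i$, then (\ref{twice}) gives $h_i''(x_i)=h_j''(x_j)$. The two sides depend on different variables, so they equal the same constant, which is nonzero. Thus $h_i$ and $h_j$ are quadratic with the same leading coefficient, contrary to (B2). Hence $\vv=\pm\e_i$, and (\ref{once}) says that $q(\pm x_i)-h_i(x_i)$ has derivative zero. So each nonlinear term of (\ref{first}) occurs in (\ref{second}), up to a constant and the sign of its index.

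Cancel these pairs of terms. Each remaining index of (\ref{second}) is orthogonal to the cancelled ones, so the right side of (\ref{once}) is constant and its ridge function is linear. At most one term now remains in (\ref{first}), by (B1), and at most one in (\ref{second}), by $m\le k$ or (B1). A linear term has a nonzero constant gradient parallel to its index. Comparing gradients, either no term remains on either side, or one remains on each, with the same index up to sign and with a constant difference. The representations are therefore equivalent. \hfill$\square$

\subsection*{Rules of Differentiation}

The proof uses two rules of calculus. For completeness, we recall why they hold for locally integrable ridge functions. For a unit vector $\vv$, the symbol $q^{(r)}(\vv^T\x)$ denotes the distribution $\partial_{\vv}^{\,r}[q(\vv^T\x)]$ on $D$.
\begin{enumerate}
\item[a)] \emph{The chain rule $\partial_{\uu}\,q^{(r)}(\vv^T\x)=(\uu^T\vv)\,q^{(r+1)}(\vv^T\x)$.} Both sides are linear in $\uu$, and they agree for $\uu=\vv$. For $\uu\perp\vv$ both vanish, because $q(\vv^T\x)$ is constant along $\uu$ and derivatives commute.
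\item[b)] \emph{A distribution on $D$ with zero gradient is constant.} On a ball with closure in $D$, it is the limit of its mollifications, which are smooth with zero gradient and hence constant. So it is locally constant, and $D$ is connected.
\end{enumerate}
If $h_i''(x_i)=h_j''(x_j)$ with $i\ne j$, then by a) every partial derivative annihilates one of the two sides, so by b) their common value is a constant $2\alpha$. If $h_i''(x_i)=2\alpha$, two more applications of b) give $h_i'(x_i)=2\alpha x_i+b$ and $h_i(x_i)=\alpha x_i^2+bx_i+d$ for some constants $b,d$.

\end{document}
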